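\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wn}[1]{\|#1\|_{\mathcal I}}

\begin{document}
\title{Multi-Cluster Aggregative Games: A Short Proof\\ of Linear Convergence with an Explicit Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the Nash equilibrium seeking algorithm of Chen and Yi for multi-cluster aggregative games converges linearly. The proof measures progress by the squared norm of the pseudo-gradient. The decrease of this quantity and the errors caused by the network are both controlled by the steps of the algorithm, so a single scalar inequality closes the argument. It yields the step-size bound $2\eta/(L^2+2LK)$, where $\eta$ and $L$ are the monotonicity and Lipschitz constants and $K$ is an explicit network gain. We recover the whole step-size interval of the original theorem under the two norm bounds that its proof asserts. Examples show that the original statement can fail without either bound. Our theorem needs only one of them and holds for clusters of any size.
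\end{abstract}

\section{Introduction}
Many networked systems consist of groups that cooperate internally and compete with one another. An agent in such a system cannot evaluate the gradient of its group's cost and has to act on estimates obtained from its neighbors. Its moves, in turn, disturb those estimates. Controlling this feedback is the main task in proving that a distributed algorithm reaches a Nash equilibrium.

\subsection{Multi-Cluster Games and Aggregative Games}
Chen and Yi \cite{CY} introduced a game in which each agent's cost depends on its own decision and on the mean decision of every cluster. Their Theorem~1 states that a two-level algorithm with a fixed step size converges linearly. (We refer throughout to the arXiv version.) In later work \cite{ZWLC}, a mirror descent method for a related game attains a sublinear rate over time-varying graphs.

Three techniques are commonly used to obtain linear rates. The first bounds the distance to the solution and the consensus errors by a linear inequality system, and then studies its spectral radius. It is used in \cite{QL} for optimization, in \cite{ZZY} for aggregative games, and in \cite{CY}. The second, in \cite{NOS}, applies a small-gain theorem to a cycle of estimates in exponentially weighted norms. The third, in \cite{CFFMN} and \cite{CMN}, combines Lyapunov functions for a slow and a fast subsystem through a singular perturbation theorem, and gives convergence for sufficiently small steps.

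\subsection{Motivations}
Strong monotonicity is usually applied to an iterate and the equilibrium. The estimation errors, however, are driven by the step $x_{k+1}-x_k$. One must then bound the step by the distance to the equilibrium and all the errors, and substitute this bound into every error recursion. In \cite{CY} the result is a full $3\times3$ system, which is treated by eigenvalue perturbation and the Perron--Frobenius theorem.

We apply strong monotonicity to \emph{two consecutive iterates}. Progress and error are then both expressed in terms of the step and can be compared directly.

The ingredients have precedents. Using the squared norm of a vector field as a Lyapunov function is Krasovskii's method; see \cite{KKS}, and see \cite{Seung,DW} for gradient descent-ascent. Estimating tracking errors in norms over time follows \cite{XZSX,NOS}. Passing from square summability to geometric decay is the argument associated with Datko \cite{Datko}. Our contribution is to combine them for this algorithm, and we prove each step below.

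\subsection{Contributions}
\begin{enumerate}
\item We prove linear convergence with a closed-form step-size bound (Proposition~\ref{prop:gain} and Theorem~\ref{thm}). The proof uses no linear inequality system, eigenvalue perturbation, or Perron--Frobenius theory. It also produces the equilibrium, so no existence theorem is needed.
\item We recover the full step-size interval of \cite[Theorem~1]{CY} whenever the bounds $\rho<1$ and $\sigma_w<1$ asserted in its proof hold (Proposition~\ref{prop:range}).
\item We show that neither bound follows from the assumptions printed in \cite{CY}, and that the statement there is false if either is dropped. Theorem~\ref{thm} does not require $\sigma_w<1$, which always fails for large clusters.
\end{enumerate}
Section~\ref{sec:game} describes the game and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:main} contains the proofs, Section~\ref{sec:ex} the two examples, and Section~\ref{sec:end} concludes.

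\subsection{Notation and Preliminaries}
The symbol $\|\cdot\|$ denotes the Euclidean norm and the operator norm it induces. We write $\mathbf 1_n$ for the all-ones vector, $I$ for the identity, $\otimes$ for the Kronecker product, and $\operatorname{col}$ and $\operatorname{diag}$ for stacked vectors and block diagonal matrices.

\section{Game Formulation}\label{sec:game}
\subsection{Multi-Cluster Aggregative Games}
There are $m$ clusters. Cluster $j$ has $n_j$ agents, and $n=\sum_j n_j$. Its agent $i$ chooses $x_i^j\in\R^q$ and has a continuously differentiable cost $\theta_i^j:\R^q\times\R^{mq}\to\R$. Put $x^j=\operatorname{col}(x_i^j)_i$, $x=\operatorname{col}(x^j)_j$, and
\[
v^j(x)=\frac1{n_j}\sum_{i=1}^{n_j}x_i^j,\qquad
\theta^j(x)=\sum_{i=1}^{n_j}\theta_i^j(x_i^j,v(x)),
\]
where $v=\operatorname{col}(v^j)_j$. A point $x^*$ is a \emph{Nash equilibrium} if no cluster $j$ can lower $\theta^j$ by changing $x^j$ alone.

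\subsection{Basic Analysis}
The pseudo-gradient is $\Theta=\operatorname{col}(\nabla_{x^j}\theta^j)_j$. Let $z=\operatorname{col}(z_i^j)\in\R^{nmq}$ list one estimate of $v$ per agent. Define
\begin{align*}
\Theta_x(x,z)&=\operatorname{col}\big(\nabla_{x}\theta_i^j(x_i^j,z_i^j)\big),\\
\Theta_z(x,z)&=\operatorname{col}\big(\nabla_{v^j}\theta_i^j(x_i^j,z_i^j)\big),
\end{align*}
where $\nabla_x$ refers to the first argument and $\nabla_{v^j}$ to the $j$th block of the second. Let $J=\operatorname{diag}(\mathbf 1_{n_j}\mathbf 1_{n_j}^T/n_j)\otimes I_q$ be the orthogonal projection that averages within clusters. Set $F=\Theta_x+J\Theta_z$ and $Px=\mathbf 1_n\otimes v(x)$. The chain rule and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:chain}
\Theta(x)=F(x,Px),\qquad \|P\|\le\tau\triangleq\sqrt{n/\min\nolimits_j n_j}.
\end{equation}
The following is Assumption~3 of \cite{CY}.

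\begin{assumption}\label{as:map}
There are $\eta,L,L_\Theta,L_v>0$ such that, for all arguments,
\begin{gather*}
\langle\Theta(x)-\Theta(x'),x-x'\rangle\ge\eta\|x-x'\|^2,\\
\|\Theta(x)-\Theta(x')\|\le L\|x-x'\|,\\
\|F(x,z)-F(x',z')\|\le L_\Theta(\|x-x'\|+\|z-z'\|),\\
\|\Theta_z(x,z)-\Theta_z(x',z')\|\le L_v(\|x-x'\|+\|z-z'\|).
\end{gather*}
\end{assumption}

The first inequality, applied to points that differ only in block $j$, shows that $\theta^j$ is convex in $x^j$. Hence the Nash equilibria are exactly the zeros of $\Theta$. It also gives
\begin{equation}\label{eq:inverse}
\eta\|x-x'\|\le\|\Theta(x)-\Theta(x')\|,
\end{equation}
so there is at most one equilibrium.

\subsection{Communication Topology}
Each cluster has a coordinator, which observes the cluster's mean decision and broadcasts to its agents. Coordinators exchange information with weights $W^0=[w^{jl}]$, and the agents of cluster $j$ do so with weights $W^j=[w_{il}^j]$.

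\begin{assumption}\label{as:graph}
The matrices $W^0,\dots,W^m$ are symmetric and stochastic, and their graphs are connected. The diagonal of $W^0$ is positive. None of $W^1,\dots,W^m$ has the eigenvalue $-1$.
\end{assumption}

The last condition holds when the diagonals are positive, as they are for Metropolis weights. It is used tacitly in \cite{CY}. Without it the algorithm can fail for every step size (Section~\ref{sec:periodic}).

\section{Algorithm Design}\label{sec:alg}
In the algorithm of \cite{CY}, coordinator $j$ keeps an estimate $\hat v^j=\operatorname{col}(\hat v^{j(h)})_h$ of $v$, and each agent keeps a gradient tracker $y_i^j\in\R^q$. The gains satisfy $0<\xi^{jh}<w^{jj}/w^{jh}$ when $w^{jh}>0$, and play no role otherwise.

\begin{algorithm}[H]
\caption{Nash equilibrium seeking (Chen and Yi \cite{CY})}\label{alg}
Write $g_{i,k}^j=\nabla_{v^j}\theta_i^j(x_{i,k}^j,\hat v_k^j)$.\\
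\textbf{Initialize:} any $x_{i,0}^j$ and $\hat v_0^j$, and $y_{i,0}^j=g_{i,0}^j$.\\
\textbf{Iteration:} for $k\ge0$ and all $j,h,i$,
\begin{align*}
\hat v_{k+1}^{j(h)}&=\sum\nolimits_l w^{jl}\hat v_k^{l(h)}+\xi^{jh}w^{jh}\big(v^h(x_k)-\hat v_k^{j(h)}\big),\\
x_{i,k+1}^j&=x_{i,k}^j-\gamma\big(\nabla_x\theta_i^j(x_{i,k}^j,\hat v_k^j)+y_{i,k}^j\big),\\
y_{i,k+1}^j&=\sum\nolimits_l w_{il}^j\,y_{l,k}^j+g_{i,k+1}^j-g_{i,k}^j.
\end{align*}
\end{algorithm}

\section{Main Results}\label{sec:main}
We first write down the error recursions and then prove convergence. The last subsection compares our step sizes with those of \cite{CY}.

\subsection{Preliminary Results}
Let $\tilde W^h=W^0-\operatorname{diag}(\xi^{jh}w^{jh})_j$ and $W=\operatorname{diag}(W^1,\dots,W^m)\otimes I_q$. The next lemma is standard.

\begin{lemma}\label{lem}
Under Assumption~\ref{as:graph}, $\sigma\triangleq\max_h\|\tilde W^h\|<1$ and $\rho\triangleq\|W-J\|<1$.
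\end{lemma}
\begin{IEEEproof}
A symmetric matrix $B$ with row sums $r_i$ satisfies
\[
u^T(I\pm B)u=\tfrac12\sum_{i,l}B_{il}(u_i\pm u_l)^2+\sum_i(1-r_i)u_i^2 .
\]
For $B=\tilde W^h$ all terms are nonnegative and $r_h<1$. If they all vanish, then $u_h=0$, and $u=0$ by connectedness. Thus $\|\tilde W^h\|<1$. For $B=W^j$ the identity shows that the eigenvalues lie in $[-1,1]$ and that only constant vectors have eigenvalue $1$. Since $-1$ is excluded, $\rho<1$.
\end{IEEEproof}

The agents' estimates $z_k=\operatorname{col}(\mathbf 1_{n_j}\otimes\hat v_k^j)_j$ lie in the subspace of $\R^{nmq}$ on which agents of the same cluster agree. Let $A$ be the operator on this subspace that, for each $h$, applies $\tilde W^h$ to the $m$ clusters' estimates of $v^h$. The squared norm counts cluster $j$ exactly $n_j$ times, so
\[
\beta\triangleq\sum_{i\ge0}\|A^i\|\le\frac{\sqrt{\max_j n_j/\min_j n_j}}{1-\sigma}<\infty .
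\]
Put $\alpha=\|I-A\|$ and $g_k=\Theta_z(x_k,z_k)$. Algorithm~\ref{alg} reads
\begin{align*}
z_{k+1}&=Px_k+A(z_k-Px_k),\\
x_{k+1}&=x_k-\gamma(\Theta_x(x_k,z_k)+y_k),\\
y_{k+1}&=Wy_k+g_{k+1}-g_k,\qquad y_0=g_0 .
\end{align*}
Define the residual, the step, and the two estimation errors by
\begin{align*}
f_k&=\Theta(x_k), & s_k&=x_{k+1}-x_k,\\
e_k&=z_k-Px_k, & t_k&=y_k-Jg_k .
\end{align*}
Since $JW=WJ=J$, induction gives $Jy_k=Jg_k$, that is, $Jt_k=0$. Consequently,
\begin{align}
e_{k+1}&=Ae_k-Ps_k,\label{eq:e}\\
t_{k+1}&=(W-J)t_k+(I-J)(g_{k+1}-g_k),\label{eq:t}\\
f_k&=-s_k/\gamma-\varepsilon_k,\label{eq:f}
\end{align}
where $\varepsilon_k=F(x_k,z_k)-F(x_k,Px_k)+t_k$. Assumption~\ref{as:map} and the identity $z_{k+1}-z_k=(A-I)e_k$ give
\begin{align}
\|g_{k+1}-g_k\|&\le L_v(\|s_k\|+\alpha\|e_k\|),\label{eq:g}\\
\|\varepsilon_k\|&\le L_\Theta\|e_k\|+\|t_k\|.\label{eq:eps}
\end{align}

\subsection{Convergence Analysis}
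Let $E_k=(\|f_k\|^2+\|e_k\|^2+\|t_k\|^2)^{1/2}$. For a finite window $\mathcal I=\{p,\dots,N\}$ of iterations and a sequence $a$, write $\wn a=(\sum_{k\in\mathcal I}\|a_k\|^2)^{1/2}$. The constants implied by $O(E_p)$ may depend on the game, the network and $\gamma$, but not on the window or the initial values. Define the \emph{network gain}
\begin{equation}\label{eq:K}
K=L_\Theta\beta\tau+\frac{L_v(1+\alpha\beta\tau)}{1-\rho}.
\end{equation}

\begin{proposition}\label{prop:gain}
Under Assumptions~\ref{as:map} and~\ref{as:graph}, on every window,
\begin{align*}
\wn e&\le\beta\tau\wn s+O(E_p),\\
\wn t&\le\frac{L_v(1+\alpha\beta\tau)}{1-\rho}\wn s+O(E_p),\\
\wn\varepsilon&\le K\wn s+O(E_p).
\end{align*}
\end{proposition}
\begin{IEEEproof}
If $a_{k+1}=Ba_k+b_k$, then $a_k=\sum_{i=0}^{k-p}B^iu_{k-i}$, where $(u_p,u_{p+1},\dots)=(a_p,b_p,b_{p+1},\dots)$. The triangle inequality therefore gives
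\[
\wn a\le\Big(\sum\nolimits_{i\ge0}\|B^i\|\Big)\big(\|a_p\|+\wn b\big).
\]
Applied to \eqref{eq:e}, this is the first bound. Applied to \eqref{eq:t}, with \eqref{eq:g} and the first bound, it gives the second. The third follows from \eqref{eq:eps}.
\end{IEEEproof}

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:map} and~\ref{as:graph} hold, and let
\begin{equation}\label{eq:step}
0<\gamma<\frac{2\eta}{L^2+2LK}.
\end{equation}
Then the game has a unique Nash equilibrium $x^*$, and $\Theta(x^*)=0$. For every initialization of Algorithm~\ref{alg}, $x_k\to x^*$ and $\hat v_k^j\to v(x^*)$ for all $j$, at a linear rate.
\end{theorem}
\begin{IEEEproof}
Put $\delta_k=f_{k+1}-f_k$. Assumption~\ref{as:map} gives $\langle s_k,\delta_k\rangle\ge\eta\|s_k\|^2$ and $\|\delta_k\|\le L\|s_k\|$. By \eqref{eq:f},
\begin{align}
&\|f_{k+1}\|^2-\|f_k\|^2
=-\tfrac2\gamma\langle s_k,\delta_k\rangle-2\langle\varepsilon_k,\delta_k\rangle+\|\delta_k\|^2\notag\\
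&\qquad\le-\big(\tfrac{2\eta}\gamma-L^2\big)\|s_k\|^2+2L\|\varepsilon_k\|\,\|s_k\|.\label{eq:key}
\end{align}
Sum over $\mathcal I$, and use the Cauchy--Schwarz inequality and Proposition~\ref{prop:gain}:
\[
\big(\tfrac{2\eta}\gamma-L^2-2LK\big)\wn s^2\le E_p^2+O(E_p)\wn s .
\]
The coefficient on the left is positive by \eqref{eq:step}, so $\wn s=O(E_p)$. By Proposition~\ref{prop:gain} and \eqref{eq:f}, the same bound holds for $e$, $t$, $\varepsilon$ and $f$.

Letting $N\to\infty$, we obtain a constant $C>1$ such that, for every $p$,
\[
T_p\triangleq\sum\nolimits_{k\ge p}E_k^2\le CE_p^2=C(T_p-T_{p+1}).
\]
Thus $T_{p+1}\le(1-1/C)T_p$, and
\[
E_k^2\le T_k\le C(1-1/C)^kE_0^2 .
\]
In particular $f_k\to0$. By \eqref{eq:inverse}, $(x_k)$ is a Cauchy sequence. Its limit $x^*$ is a zero of $\Theta$, hence the unique equilibrium. Finally, \eqref{eq:inverse} and \eqref{eq:chain} give $\|x_k-x^*\|\le E_k/\eta$ and $\|z_k-Px^*\|\le(1+\tau/\eta)E_k$.
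\end{IEEEproof}

\subsection{Comparison of Step Sizes}
The convergence proof is complete. We now check that it covers the step sizes of \cite{CY}, which are defined implicitly as follows.

Form the $n\times n$ matrix $\tilde{\mathsf W}^h$ by replacing each entry $\tilde W^h_{jl}$ with the $n_j\times n_l$ block $\tilde W^h_{jl}\mathbf 1_{n_j}(1,0,\dots,0)$. Put
\begin{align*}
\sigma_w&=\max\nolimits_h\|\tilde{\mathsf W}^h\|, & \sigma_s&=\max\nolimits_h\|I-\tilde{\mathsf W}^h\|,\\
c&=L_\Theta(1+\tau), & \Delta&=\sqrt{1-2\eta\gamma+L^2\gamma^2},
\end{align*}
and
\[
G(\gamma)=\begin{pmatrix}
\Delta&L_\Theta\gamma&\gamma\\
\tau c\gamma&\sigma_w+\tau L_\Theta\gamma&\tau\gamma\\
L_vc\gamma&L_v(\sigma_s+L_\Theta\gamma)&\rho+L_v\gamma
\end{pmatrix}.
\]
Let $\gamma_s$ be the least positive zero of $\det(I-G(\gamma))$, or $\infty$ if there is none. Theorem~1 of \cite{CY} claims the conclusions of our Theorem~\ref{thm} for
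\begin{equation}\label{eq:old}
0<\gamma<\min\{\gamma_s,\,2\eta/L^2\}.
\end{equation}
Its proof asserts and uses both $\rho<1$ and $\sigma_w<1$.

\begin{proposition}\label{prop:range}
Let Assumptions~\ref{as:map} and~\ref{as:graph} hold, and let $\sigma_w<1$. Then the conclusions of Theorem~\ref{thm} hold for every $\gamma$ satisfying \eqref{eq:old}.
\end{proposition}
\begin{IEEEproof}
In $I-G$, subtract $\tau$ times the first row from the second and $L_v$ times the first row from the third. Expanding gives
\begin{equation}\label{eq:det}
\begin{split}
\det(I-G)={}&(1-\sigma_w)(1-\rho)(1-\Delta)\\
&-\kappa\gamma(1-\Delta+c\gamma),
\end{split}
\end{equation}
where $\kappa=\tau L_\Theta(1-\rho)+L_v(1-\sigma_w+\tau\sigma_s)$.

Up to the order of coordinates, $A$ is the restriction of $\operatorname{diag}(\tilde{\mathsf W}^h)_h\otimes I_q$ to an invariant subspace. Hence $\beta\le1/(1-\sigma_w)$ and $\alpha\le\sigma_s$, so $(1-\sigma_w)(1-\rho)K\le\kappa$. Also, by \eqref{eq:chain}, $\ell=\min\{L,c\}$ is a Lipschitz constant of $\Theta$.

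Since $1-\Delta=\eta\gamma+O(\gamma^2)$, the determinant is positive for small $\gamma>0$, and thus on $(0,\gamma_s)$. Under \eqref{eq:old} we also have $|1-L\gamma|\le\Delta<1$, because $\eta\le L$. Therefore
\[
1-\Delta>K\gamma(1-\Delta+\ell\gamma).
\]
Multiplying by $1+\Delta$ yields
\begin{align*}
2\eta\gamma-L^2\gamma^2&>K\gamma\big[2\ell\gamma+(1-\Delta)(1+\Delta-\ell\gamma)\big]\\
&\ge2\ell K\gamma^2 .
\end{align*}
So $\gamma<2\eta/(\ell^2+2\ell K)$, and Theorem~\ref{thm} applies with $\ell$ in place of $L$.
\end{IEEEproof}

\begin{remark}
In \cite{CY}, $\sigma_w<1$ is inferred from the spectral radius of $\tilde{\mathsf W}^h$, but this matrix need not be symmetric. Testing it on vectors supported on the first agent of each cluster gives $\sigma_w\ge\sigma\sqrt{\min_j n_j}$. For fixed coordinator weights and gains, $\sigma_w$ therefore exceeds $1$ once all clusters are large. Theorem~\ref{thm} still applies in that case.
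\end{remark}

\section{Application to Quadratic Games}\label{sec:ex}
Two examples show that the conditions $\rho<1$ and $\sigma_w<1$ cannot be removed from Proposition~\ref{prop:range}. Both satisfy Assumptions~1--3 of \cite{CY} as printed. In both, $m=q=1$, $n_1=2$, the costs are jointly convex, and $\Theta(x)=x$. We omit the cluster index on costs and iterates.

\subsection{Case 1: Periodic Weights}\label{sec:periodic}
Let $\theta_i=\frac12x_i^2+(-1)^iv$ and $W^1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, so that $\rho=1$. Then $y_{i,k}=(-1)^{i+k}$ and
\[
x_{i,k+1}=(1-\gamma)x_{i,k}-\gamma(-1)^{i+k}.
\]
This sequence does not converge for any $\gamma>0$, whatever the gain $\xi$.

\subsection{Case 2: A Slow Coordinator}
Let $\theta_i=\frac12(x_i-2v)^2$, $W^1=J$ and $\xi=1/20$. Then $\rho=0$ and $\sigma_w=19\sqrt2/20>1$. Here $F=(I-2J)(x-2z)$ and $\Theta_z=-2(x-2z)$, so Assumption~\ref{as:map} holds with $\eta=1$, $L=5$, $L_\Theta=2$ and $L_v=4$. Moreover $\tau=1$, $c=4$, and $\kappa>0$ because $\sigma_s\ge\sigma_w-1$.

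The expression \eqref{eq:det} is negative on $(0,2/25]$. It is positive for large $\gamma$, since $L>c$. Thus $\gamma_s$ is finite and exceeds $2/25$, and $\gamma=1/20$ satisfies \eqref{eq:old}. For this step size, $v_k=v(x_k)$ and $\hat v_k$ obey
\[
\begin{pmatrix}v_{k+1}\\ \hat v_{k+1}\end{pmatrix}
=\left[I+\frac1{20}\begin{pmatrix}1&-2\\1&-1\end{pmatrix}\right]
\begin{pmatrix}v_k\\ \hat v_k\end{pmatrix}.
\]
The eigenvalues are $1\pm\mathrm i/20$, so every nonzero solution is unbounded. The second row shows that $\hat v_k$ is bounded whenever $v_k$ is. Hence $x_k$ is unbounded unless $v_0=\hat v_0=0$.

\section{Conclusion}\label{sec:end}
Linear convergence of the algorithm of Chen and Yi follows from the residual inequality \eqref{eq:key} and a bound on the network error in terms of the steps. The network enters the step-size condition only through the gain $K$. The result covers the original step-size interval whenever the norm bounds behind that interval hold, and it gives an explicit admissible interval for clusters of any size.

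\end{document}
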